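\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Lay}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Worst-Case Bias of Online Variational Estimation\\ with Bounded Potentials: the Exponent Is $6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how many samples are needed by Recursive Monte Carlo Variational Inference (RMCVI), an online algorithm for state-space models due to Chagneux et al. We fix the parameters and assume, as in their ergodicity theorem, that the variational potentials take values in $[\eps,1]$. We consider additive functionals with bounded conditional absolute means, such as the evidence lower bound and its gradient in the model parameter. For $N\geq 32/\eps$ samples, the bias per observation is $O(\eps^{-6/5}/N)$, uniformly in the data and the horizon. Standard arguments give $O(\eps^{-2}/N)$. The exponent $6/5$ is optimal: for small $\eps$ and each such $N$, we construct a finite-state example with ergodic, misspecified data whose bias per observation is at least a constant times $\min\{1,\eps^{-6/5}/(N\log^3(1/\eps))\}$. Since other weights on the same samples are unbiased as soon as $N\geq1/\eps$, self-normalization has a polynomial cost in the worst case. The upper bound follows from a martingale inequality. In the example, the backward chain runs a branching program that detects the bias of its own sampler.
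\end{abstract}

\section{Introduction}

In a \emph{state-space model} (SSM), observations $(Y_t)_{t\geq0}$ carry noisy information about a hidden Markov chain $(X_t)_{t\geq0}$ whose law depends on a parameter $\theta$. Variational methods replace the conditional law of $X_{0:t}$ given $Y_{0:t}$ by a tractable law with parameter $\phi$, and fit $(\theta,\phi)$ by maximizing the \emph{evidence lower bound} (ELBO). When the variational law is a backward Markov chain, the ELBO obeys a forward recursion, so that it can be optimized as the data arrive \cite{campbell}.

The RMCVI algorithm of Chagneux, Muller, Gloaguen, Le Corff and Olsson \cite{source} approximates this recursion. At each time it draws $N$ i.i.d.\ points from the variational filter and links them to the previous points by self-normalized importance weights. The theory in \cite{source} concerns the exact recursion, which forgets its initial condition when the potentials defining the backward kernels lie in $[\eps,1]$. Quantitative guarantees for the Monte Carlo version are left open there. The bias is of particular interest, because it does not average out along the stream and so displaces the zeros of the mean gradient.

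Two values of $N$ suggest themselves. One importance sampling step has bias $O(1/(\eps N))$, which points to $N\asymp\eps^{-1}$. An error may persist for $1/\eps$ steps, and adding up the errors points to $N\asymp\eps^{-2}$. We show that the worst case is neither of these. Our contributions, all for fixed $(\theta,\phi)$ and potentials in $[\eps,1]$, are the following.

\begin{itemize}
\item We bound the bias of every smoothing marginal by $240\,\eps^{-6/5}/N$ in total variation, for any state space, data and horizon. For $N\geq16/\eps$ and under the moment conditions of \cite{source}, the same order holds per observation for the ELBO and its $\theta$-gradient (Theorem~\ref{th:upper}).
\item We show that, for small $\eps$ and $N\geq32/\eps$, this is sharp up to a factor of order $\log^3(1/\eps)$ whenever it is nontrivial (Theorem~\ref{th:lower}). The examples have finitely many states, a time-homogeneous potential and uniformly ergodic data. In an associated misspecified model, the zero of the mean $\theta$-gradient is displaced by at least the same amount.
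\item We compare this with the best nonnegative normalized weights, for which known ideas give the exact threshold $N\geq1/\eps$ for unbiasedness (Proposition~\ref{prop:exact}). The additional factor $\eps^{-1/5}$ is thus due to self-normalization.
\end{itemize}

\section{Related work}

\emph{Online variational inference.} The backward variational factorization is due to \cite{campbell}. The importance sampling recursion appears in \cite{earlier}, where its bias is noted, and is developed in \cite{source}. Neither paper bounds this bias.

\emph{Bias of importance sampling.} For one step with weight function $\psi$ and proposal $q$, the bias on functions bounded by one is at most $12\,q(\psi^2)/(Nq(\psi)^2)\leq12/(\eps N)$ \cite[Theorem 2.1]{agapiou}. The law of a resampled point is studied in \cite{skare,shin}. Inserting the one-step bound in the usual perturbation argument for uniformly ergodic chains \cite{mitrophanov}, with the Dobrushin bound $1-\eps$ of \cite{source}, gives $O(\eps^{-2}/N)$. This is the best bound for RMCVI that we know how to obtain directly from the literature.

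\emph{Accumulation of bias in particle methods.} Under strong mixing, backward particle smoothers have bias $O(1/N)$ per observation \cite{delmoral}; see also \cite{paris} for a fast implementation. Zhu et al.\ \cite{zhu} exhibit a sequential Monte Carlo example whose terminal bias is of order $n/N$ after $n\leq N$ steps. These works concern interacting particles and do not identify an optimal dependence on a mixing constant.

\emph{The coin problem.} Braverman, Garg and Zamir \cite{bgz} proved that $n^{-1/3}$ is the critical bias that a read-once branching program of length $n$ and small width can detect in a coin. Our example adapts their idea of computing a recursive majority without a stack, and our inequality \eqref{eq:cubic} is a counterpart of their exponent $1/3$. The new constraint here is that all states of the program must share one proposal distribution, which leads to the exponent $1/5$. Our proofs do not use their theorems.

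\emph{Exact selection from a sample.} The laws attainable by selecting one of $N$ i.i.d.\ points are described by Border's inequalities \cite{border}. Sequential selection rules are used in speculative decoding \cite{spectr}. Proposition~\ref{prop:exact} is an explicit instance of these ideas and serves as a benchmark.

\section{Model and background}

Consider an SSM on $\X$ with transition density $m^\theta$ and emission density $g^\theta$. We fix $(\theta,\phi)$ and condition throughout on the observations. In the variational family of \cite{source}, a deterministic recursion $a_t=\mathcal A^\phi(a_{t-1},Y_t)$ determines a probability measure $q_t$ on $\X$. Under the variational law $q_{0:t}$, one draws $X_t\sim q_t$ and then $X_{s-1}\sim Q_s(X_s,\cdot)$ for $s=t,\dots,1$, where
\[
Q_s(x,\rmd x')=\frac{\psi_s(x',x)\,q_{s-1}(\rmd x')}{Z_s(x)},\qquad Z_s(x)=\int\psi_s(x',x)\,q_{s-1}(\rmd x').
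\]

\begin{assumption}\label{ass:pot}
There is $\eps\in(0,1)$ such that $\eps\leq\psi_s\leq1$ for all $s\geq1$.
\end{assumption}

After rescaling, this is Assumption 4.4 of \cite{source}, with $\eps=\eps^-/\eps^+$. We wish to compute
\[
H_t=\E_{q_{0:t}}\Big[\sum_{s=1}^tf_s(X_{s-1},X_s)\Big].
\]

\begin{assumption}\label{ass:mom}
There is $c<\infty$ such that $\int|f_s(x',x)|\,Q_s(x,\rmd x')\leq c$ for all $s\geq1$ and $x\in\X$.
\end{assumption}

The ELBO corresponds to $f_s(x',x)=\ell_s(x',x)=\log\{m^\theta(x',x)g^\theta(x,Y_s)/q_{s-1|s}(x,x')\}$, where $q_{s-1|s}$ is the density of $Q_s$. Its $\theta$-gradient corresponds to the coordinates of $\nabla_\theta\ell_s$. In both cases Assumption~\ref{ass:mom} follows from Assumption 4.3 of \cite{source}.

\paragraph{The Monte Carlo recursion.} Independently for each $s$, RMCVI draws $\xi_s^1,\dots,\xi_s^N$ i.i.d.\ from $q_s$. Starting from $\hat h_0^i=0$, it computes
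\begin{equation}\label{eq:rec}
\hat h_s^i=\sum_{j=1}^Nw_s^{ij}\big\{\hat h_{s-1}^j+f_s(\xi_{s-1}^j,\xi_s^i)\big\},\qquad \widehat H_t=\frac1N\sum_{i=1}^N\hat h_t^i,
\end{equation}
with
\begin{equation}\label{eq:snis}
w_s^{ij}=\frac{\psi_s(\xi_{s-1}^j,\xi_s^i)}{\sum_{k=1}^N\psi_s(\xi_{s-1}^k,\xi_s^i)}.
\end{equation}
Our object is the bias $D_t=\E\widehat H_t-H_t$. Subsampling the index $j$ according to the weights, as in the accelerated algorithm of \cite{source}, leaves $D_t$ unchanged.

\paragraph{The resampled backward chain.} Given all samples, draw $I_t$ uniformly, then $I_{s-1}=j$ with probability $w_s^{I_sj}$, and put $\bar X_s=\xi_s^{I_s}$. Unrolling \eqref{eq:rec} gives
\begin{equation}\label{eq:rep}
\widehat H_t=\E\Big[\sum_{s=1}^tf_s(\bar X_{s-1},\bar X_s)\ \Big|\ \text{samples}\Big].
\end{equation}
The sample at time $s-1$ is independent of the later samples and of $I_s,\dots,I_t$. Hence $(\bar X_t,\dots,\bar X_0)$ is a Markov chain started from $q_t$. Denote its kernels by $\bar Q_s$. For the weights \eqref{eq:snis}, exchangeability yields
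\begin{equation}\label{eq:zeta}
\bar Q_s(x,\rmd x')=\zeta\big(\psi_s(x',x)\big)\,Q_s(x,\rmd x'),\qquad
\zeta(z)=\E\Big[\frac{NZ_s(x)}{z+S}\Big],\qquad S=\sum_{j=2}^N\psi_s(\xi_{s-1}^j,x),
\end{equation}
where the dependence of $\zeta$ on $(s,x)$ is implicit. Both $Q_s$ and $\bar Q_s$ have densities at most $1/\eps$ with respect to $q_{s-1}$.

The full ELBO has two further terms. The entropy of $q_t$ is estimated without bias. The term at time zero, if $q_0$-integrable, has a bias bounded in $t$ by the preceding density bound, and likewise for its gradient. Neither affects the asymptotic bias per observation.

\section{Bias of the online Monte Carlo approximation}

In this section the weights are those of \eqref{eq:snis}. Total variation is normalized to take values in $[0,1]$.

\paragraph{A uniform upper bound.}

\begin{theorem}\label{th:upper}
Assume \ref{ass:pot}. For every observation sequence, $N\geq1$ and $0\leq s\leq t$,
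\begin{equation}\label{eq:tv}
\big\|\operatorname{Law}(\bar X_s)-\operatorname{Law}_{q_{0:t}}(X_s)\big\|_{\mathsf{TV}}\leq\frac{240}{\eps^{6/5}N}.
\end{equation}
If in addition \ref{ass:mom} holds and $N\geq16/\eps$, then $|D_t|\leq500\,c\,t/(\eps^{6/5}N)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The proof rests on the local regeneration probability $r_s(x)=\eps/Z_s(x)$, for which $Q_s(x,\cdot)\geq r_s(x)q_{s-1}$. The relative error of $\bar Q_s(x,\cdot)$ is $O(r_s(x)/(\eps N))$, so large errors occur only where the chain is likely to regenerate. The next inequality measures how much such errors can accumulate.

\begin{proposition}\label{prop:mart}
Let $W_0,\dots,W_n$ be a Markov chain with kernels $P_1,\dots,P_n$. Suppose that there are $\eta\in(0,1]$, probability measures $\nu_k$ and measurable functions $\rho_k$ with values in $(0,1]$ such that
\begin{equation}\label{eq:sandwich}
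\rho_k(x)\,\nu_k\leq P_k(x,\cdot)\leq\eta^{-1}\rho_k(x)\,\nu_k\qquad\text{for all $k$ and $x$.}
\end{equation}
Let $F$ be measurable with values in $[0,1]$, and let $M_k=\E[F(W_n)\mid W_k]$. Then
\[
\sum_{k=1}^n\E\big[\rho_k(W_{k-1})\,|M_k-M_{k-1}|\big]\leq6\,\eta^{-1/5}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:mart}.
\end{proof}

\paragraph{Optimality of the exponent.} Write
\[
\delta(\eps,N)=\frac1{3000}\min\Big\{1,\ \frac1{\eps^{6/5}N\log^3(1/\eps)}\Big\}.
\]

\begin{theorem}\label{th:lower}
There is $\eps_0>0$ with the following property. For every $\eps\leq\eps_0$ and $N\geq32/\eps$, there exist a finite set $\X$, an irreducible aperiodic finite Markov chain $(Y_t)$, fully supported laws $q^{(y)}$ on $\X$, a potential $\psi:\X^2\to[\eps,1]$ and a function $f:\X\to[-1,1]$ such that, with $q_t=q^{(Y_t)}$, $\psi_t=\psi$ and $f_t(x',x)=f(x)$,
\[
\liminf_{t\to\infty}D_t/t\geq\delta(\eps,N)\qquad\text{almost surely.}
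\]
Moreover, there is an SSM on these spaces, with $\theta\in\mathbb R$ and misspecified for $(Y_t)$, such that for every $t\geq1$:
\begin{itemize}
\item[(i)] $|\nabla_\theta\ell_s|\leq2$, and the RMCVI estimate of the $\theta$-gradient of the ELBO has bias $D_t$ for every $\theta$;
\item[(ii)] the zero of the mean of this estimate is at distance at least $|D_t|/t$ from the maximizer in $\theta$ of the ELBO;
\item[(iii)] for $\theta=\pm1$ the terms $\ell_s$ satisfy Assumption~\ref{ass:mom} with $c=7\log(1/\eps)$, and for one of these two values the ELBO estimate has absolute bias at least $|D_t|$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

These examples have the structure required in \cite{source}, which allows misspecified data. Take $a_t=Y_t$, so that the data and $a_t$ are jointly uniformly ergodic. Categorical laws form an exponential family, and every positive potential is the exponential of a linear form in its sufficient statistic. Lebesgue densities are obtained by identifying points with disjoint unit intervals.

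The two theorems determine the necessary sample size up to logarithms. Let $N_\star(\eps,\delta)$ be the least $N_0$ such that $\limsup_t|D_t|/t\leq\delta$ for all $N\geq N_0$ and all data, variational laws and functionals with $\eps\leq\psi_s\leq1$ and $|f_s|\leq1$.

\begin{corollary}
For all sufficiently small $\eps$ and all $0<\delta<1/3000$,
\[
\frac{\eps^{-6/5}}{3000\,\delta\log^3(1/\eps)}\leq N_\star(\eps,\delta)\leq\Big\lceil\frac{500\,\eps^{-6/5}}{\delta}\Big\rceil.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For small $\eps$, the largest integer strictly below the left-hand side exceeds $32/\eps$. Apply Theorem~\ref{th:lower} to that integer.
\end{proof}

\paragraph{Where the exponent comes from.} The following informal count guides the construction. A transition into a set of proposal mass about $\eps$ acts as a coin whose probability of heads is shifted by about $1/(\eps N)$ under resampling. A random walk amplifies this shift by a factor $K$ using $K^2$ tosses. Tails sends the chain to the bulk of the proposal, so states with different destinations must take turns, and the walk lasts $K^3$ time steps. A waiting state needs proposal mass at least $\eps K^3$ to retain the chain that long. It needs mass at most $K^{-2}$ to avoid being hit by one of the tosses. These requirements are compatible when $K^5\lesssim1/\eps$. Nesting the walks keeps the number of waiting states from spoiling the count.

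\section{Comparison with the best weights}

The normalizing constants $Z_s(x)$ are explicit in the variational family of \cite{source}, and they can be used to remove the bias. Let $N\geq1/\eps$. For $x=\xi_s^i$ and $Z=Z_s(x)$, put
\[
\bar\alpha=1-(\eps/Z)^{1/(N-1)},\qquad \alpha_j=\bar\alpha\,\frac{\psi_s(\xi_{s-1}^j,x)-\eps}{Z-\eps}\quad(j<N),\qquad\alpha_N=1,
\]
with $\alpha_j=0$ for $j<N$ when $Z=\eps$, and define
\begin{equation}\label{eq:exactw}
w_s^{ij}=\alpha_j\prod_{k<j}(1-\alpha_k).
\end{equation}
Like \eqref{eq:snis}, this takes $O(N)$ operations for each $i$.

\begin{proposition}\label{prop:exact}
Let $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] Assume \ref{ass:pot}, \ref{ass:mom} and $N\geq1/\eps$. The weights \eqref{eq:exactw} are nonnegative, sum to one, and give $D_t=0$ for all $t$.
\item[(ii)] If $N<1/\eps$, there is a two-state example satisfying \ref{ass:pot}, with $0\leq f_s\leq1$, in which $\inf_{t\geq1}|D_t|/t>0$ for every choice of nonnegative weights summing to one in \eqref{eq:rec}.
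\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\section{Conclusion}

For fixed parameters and potentials in $[\eps,1]$, the worst-case sample size that controls the bias of RMCVI on bounded additive functionals is $\eps^{-6/5}$ up to logarithmic factors. Changing the weights lowers it to $\eps^{-1}$, below which no nonnegative normalized weights are always unbiased. The lower bound is asymptotic in $\eps$, and its example is designed to be adverse. It remains open whether the logarithms can be removed, and whether the exponent is smaller for well-specified data and accurate variational filters. Our bounds do not cover the $\phi$-gradient, parameters that change over time, or unbounded Gaussian potentials.

\appendix

\section{Proof of Proposition~\ref{prop:mart}}\label{app:mart}

We follow two measures of the spread of the martingale: its variance $V_k=\Var M_k$, and its mean difference $G_k=\E|M_k-\tilde M_k|$, where $\tilde M_k$ is an independent copy of $M_k$. Both are nondecreasing in $k$. Since $M_k\in[0,1]$, we have $V_k\leq1/4$ and $G_k\leq1/2$. Put
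\[
\Delta_k=V_k-V_{k-1},\qquad\Gamma_k=G_k-G_{k-1},\qquad\gamma_k=\E\big[\rho_k(W_{k-1})|M_k-M_{k-1}|\big].
\]
Terms with $\Delta_k=0$ have $\gamma_k=0$ and are omitted from all sums below.

Fix $k$ and drop it from $P,\rho,\nu,\Delta,\Gamma,\gamma$. Let $\mu$ be the law of $W_{k-1}$ and $g=P_{k+1}\cdots P_nF$. Define $M(x)=Pg(x)$ and $v(x)=\int(g-M(x))^2\,\rmd P(x,\cdot)$, so that $\Delta=\mu(v)$. The lower bound in \eqref{eq:sandwich} gives
\begin{equation}\label{eq:v}
v(x)\geq\rho(x)\int(g-M(x))^2\,\rmd\nu.
\end{equation}

\paragraph{Step 1: regeneration increases the variance.} We claim that
\begin{equation}\label{eq:regen}
\gamma\leq\tfrac32\,\eta^{-1/2}\Delta^{3/2}/V_k.
\end{equation}
Let $\bar g$ and $\varsigma^2$ be the mean and variance of $g$ under $\nu$, and let $\bar\rho=\mu(\rho)$. By Jensen's inequality and the upper bound in \eqref{eq:sandwich},
\[
(M(x)-\bar g)^2\leq\rho(x)\varsigma^2/\eta.
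\]
Suppose that $\varsigma>0$. Using \eqref{eq:v}, then this lower bound on $\rho(x)$, and finally $\mu((M-\bar g)^4)\geq V_{k-1}^2$, we obtain
\[
\Delta\geq\bar\rho\varsigma^2+\mu\big(\rho(M-\bar g)^2\big)\geq\bar\rho\varsigma^2+\eta V_{k-1}^2/\varsigma^2\geq2V_{k-1}\sqrt{\eta\bar\rho}.
\]
If $\varsigma=0$, then $V_{k-1}=0$ and the final bound still holds. Since $\eta\bar\rho\leq1$, it follows that $V_k=V_{k-1}+\Delta\leq\frac32\Delta/\sqrt{\eta\bar\rho}$. By the Cauchy--Schwarz inequality and $\rho^2\leq\rho$, we also have $\gamma\leq\sqrt{\bar\rho\Delta}$. Eliminating $\bar\rho$ proves \eqref{eq:regen}.

\paragraph{Step 2: regeneration makes independent copies cross.} We claim that
\begin{equation}\label{eq:cubic}
\gamma\leq16\,(\Gamma\Delta)^{1/3}.
\end{equation}
Let $g_0$ be a median of $g$ under $\nu$, and set
\[
a_\pm(x)=\int(g-g_0)_\pm\,\rmd P(x,\cdot),\qquad u_\pm(z)=\mu\big(\rho\,\one\{a_\pm>z\}\big)\quad(z\geq0).
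\]
As $\int|g-M(x)|\,\rmd P(x,\cdot)\leq2(a_+(x)+a_-(x))$, we have
\begin{equation}\label{eq:gammau}
\gamma\leq2\int_0^\infty(u_++u_-)\,\rmd z.
\end{equation}

Given $x_1,x_2$, let $\upsilon_1,\upsilon_2$ be independent, with $\upsilon_i$ distributed as $g$ under $P(x_i,\cdot)$. Each of the events $\{\upsilon_i\leq g_0\}$ and $\{\upsilon_i\geq g_0\}$ has probability at least $\rho(x_i)/2$. Therefore $\E(\upsilon_1-\upsilon_2)_+$ is at least $a_+(x_1)\rho(x_2)/2$ and at least $a_-(x_2)\rho(x_1)/2$. The same holds with the indices exchanged. Hence, for either sign,
\begin{align*}
\E|\upsilon_1-\upsilon_2|-|M(x_1)-M(x_2)|&=2\min\{\E(\upsilon_1-\upsilon_2)_+,\E(\upsilon_2-\upsilon_1)_+\}\\
&\geq\rho(x_1)\rho(x_2)\min\{a_\pm(x_1),a_\pm(x_2)\}.
\end{align*}
Integrating against $\mu\otimes\mu$ gives $\int_0^\infty u_\pm^2\,\rmd z\leq\Gamma$.

Next, $|g-M(x)|\geq|g_0-M(x)|$ with $\nu$-probability at least $1/2$, so \eqref{eq:v} implies $\rho(M-g_0)^2\leq2v$. Since $a_\pm\leq\sqrt v+|M-g_0|$, we get $\rho a_\pm^2\leq6v$, and thus
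\[
\int_0^\infty z\,u_\pm(z)\,\rmd z=\tfrac12\mu(\rho a_\pm^2)\leq3\Delta.
\]
Splitting the integral at any $z_0>0$ now yields
\[
\int_0^\infty u_\pm\,\rmd z\leq\sqrt{z_0\Gamma}+3\Delta/z_0.
\]
Take $z_0=(\Delta^2/\Gamma)^{1/3}$, or let $z_0\to\infty$ if $\Gamma=0$. The bound becomes $4(\Gamma\Delta)^{1/3}$, and \eqref{eq:gammau} gives \eqref{eq:cubic}.

\paragraph{Step 3: summation.} Multiply the cube of \eqref{eq:cubic} by the square of \eqref{eq:regen}:
\[
\gamma_k^5\leq9216\,\eta^{-1}\,\Gamma_k\big(\Delta_k/\sqrt{V_k}\big)^4.
\]
We have $\sum_k\Gamma_k\leq1/2$ and $\sum_k\Delta_k/\sqrt{V_k}\leq2\sum_k(\sqrt{V_k}-\sqrt{V_{k-1}})\leq1$. H\"older's inequality gives $\sum_k\gamma_k\leq(4608/\eta)^{1/5}\leq6\eta^{-1/5}$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We begin with a relative error bound for one step. Here and in Appendix~\ref{app:lower}, $\kappa=8/(\eps N)$.

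\begin{lemma}\label{lem:one}
Assume \ref{ass:pot} and $N\geq16/\eps$. The function $\zeta$ in \eqref{eq:zeta} satisfies $|\zeta(z)-1|\leq\kappa\,r_s(x)\leq1/2$ for all $z\in[\eps,1]$.
\end{lemma}

\begin{proof}
Write $Z=Z_s(x)$. The function $\zeta$ is decreasing and $\zeta(\psi_s(\cdot,x))$ has mean one under $Q_s(x,\cdot)$. Hence $|\zeta(z)-1|\leq\zeta(\eps)-\zeta(1)$. Since $\eps+S\geq N\eps\geq2$, we have $2(\eps+S)\geq2+S$, so that
\[
\zeta(\eps)-\zeta(1)\leq2NZ\,\E\Big[\frac1{(1+S)(2+S)}\Big]=2NZ\int_0^1u\,\E\big[(1-u)^S\big]\,\rmd u.
\]
For $\psi\in[0,1]$, convexity gives $(1-u)^\psi\leq1-u\psi$. Thus $\E[(1-u)^S]\leq e^{-u(N-1)Z}$, and the last display is at most $2NZ/((N-1)Z)^2\leq8/(NZ)=\kappa r_s(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The bound \eqref{eq:tv} is trivial for $N<16/\eps$, so assume $N\geq16/\eps$. For $\lambda\in[0,1]$ let $P_k^\lambda=(1-\lambda)Q_k+\lambda\bar Q_k$. By Lemma~\ref{lem:one}, $\frac12Q_k\leq P_k^\lambda\leq\frac32Q_k$. Also $r_k(x)q_{k-1}\leq Q_k(x,\cdot)\leq\eps^{-1}r_k(x)q_{k-1}$. Thus $P_k^\lambda$ satisfies \eqref{eq:sandwich} with $\nu_k=q_{k-1}$, $\rho_k=r_k/2$ and $\eta=\eps/3$. For bounded $g$, centering at $P_k^\lambda g(x)$ and using the lemma again gives
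\begin{equation}\label{eq:local}
|(\bar Q_k-Q_k)g(x)|\leq4\kappa\,\rho_k(x)\int|g-P_k^\lambda g(x)|\,\rmd P_k^\lambda(x,\cdot).
\end{equation}
For measurable $F:\X\to[0,1]$,
\[
\frac{\rmd}{\rmd\lambda}\,q_tP_t^\lambda\cdots P_{s+1}^\lambda F=\sum_{k=s+1}^tq_tP_t^\lambda\cdots P_{k+1}^\lambda(\bar Q_k-Q_k)P_{k-1}^\lambda\cdots P_{s+1}^\lambda F.
\]
Apply \eqref{eq:local} to each term, and then Proposition~\ref{prop:mart} to the chain with initial law $q_t$ and successive kernels $P_t^\lambda,\dots,P_{s+1}^\lambda$. The derivative is at most $24\kappa(3/\eps)^{1/5}\leq240/(\eps^{6/5}N)$ in absolute value. Integrating over $\lambda$ proves \eqref{eq:tv}.

By \eqref{eq:rep}, $D_t=\sum_{s=1}^t\{\E f_s(\bar X_{s-1},\bar X_s)-\E f_s(X_{s-1},X_s)\}$. In the $s$th term, replacing $\bar Q_s$ by $Q_s$ costs at most $\kappa c$ by Lemma~\ref{lem:one}. Then replacing the law of $\bar X_s$ by that of $X_s$ costs at most $480c/(\eps^{6/5}N)$ by \eqref{eq:tv}. Summing over $s$ completes the proof.
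\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We first construct a program that amplifies the bias of a coin. We then realize it with backward kernels, and finally let the observations run it repeatedly.

\subsection{An amplifying program}

\begin{definition}
A \emph{program} of length $n\geq2$ has disjoint finite layers $\Lay_0,\dots,\Lay_n$. The layer $\Lay_0$ consists of a start node, and $\Lay_n$ of two output nodes labelled $\pm1$. A node $x\in\Lay_{k-1}$ is either \emph{passive}, with one successor $x^+\in\Lay_k$, or \emph{active}, with two distinct successors $x^{\rm h},x^{\rm t}\in\Lay_k$ (heads and tails) that have no other predecessor. Each layer has at most one active node, and $\Lay_{n-1}$ has none. Each node carries a weight $\omega(x)\in[n^{-1/2},1]$.
\end{definition}

With maxima over layers and over paths $x_{0:n}$ from the start to an output, set
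\[
\Omega=\max_k\sum_{x\in\Lay_k}\omega(x),\qquad R=\max_{x_{0:n}}\#\{k:x_k\text{ is active}\},\qquad T=\max_{x_{0:n}}\sum_{k=1}^n\frac1{\omega(x_k)}.
\]
Note that $T\geq n$. For $\beta\in[0,1)$, let $\mathsf o(\beta)$ be the mean output when active nodes use independent coins with probability of heads $(1-\beta)/2$.

\begin{lemma}\label{lem:wrap}
Given a program with $\Omega\geq2$ and $0\leq\mathsf o<1$, and an integer $B\geq3$, there is a program with
\[
n'\leq3B^3n,\qquad 2\leq\Omega'\leq\Omega+1,\qquad R'\leq3B^2R,\qquad T'\leq3B^2T+3Bn'.
\]
Its mean output satisfies $\frac13\min\{B\,\mathsf o(\beta),1\}\leq\mathsf o'(\beta)<1$, and $\mathsf o'(\beta)=0$ whenever $\mathsf o(\beta)=0$.
\end{lemma}

\begin{proof}
The new program keeps a counter in $\{-B,\dots,B\}$, initially zero, for $m=2B^2+1$ rounds. Round $i$ consists of one block of $n$ steps for each $j$ with $|j|<B$ and $j\equiv i-1\pmod2$, in increasing order of $j$. Between blocks, the nodes are the counter values. In the block for $j$, the value $j$ serves as the start of a copy of the given program, whose outputs are identified with the values $j\pm1$. Every other value is carried through the block by passive nodes. A final passive step sends positive values to the output $+1$ and the others to $-1$. Nodes that cannot be reached from the start are deleted.

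Interior nodes of the copies keep their weights. The new start and outputs have weight one, and all other counter nodes have weight $1/(2B+1)$. A round has $B-1$ or $B$ blocks, so
\[
(2B+1)^2\leq4m\leq n'\leq mBn+1\leq3B^3n.
\]
The weights are therefore admissible, and $2\leq\Omega'\leq\Omega+1$. The conditions on active nodes are inherited, since only one copy runs at a time and its last step is passive. Running a copy changes the parity of the counter. Hence a path runs exactly one copy per round until the counter reaches $\pm B$, and none afterwards. This gives $R'\leq mR$ and $T'\leq mT+(2B+1)n'$.

The counter performs a nearest-neighbour walk with mean step $\mathsf o=\mathsf o(\beta)$, stopped at $\pm B$ or after $m$ steps. Its final value $C$ is nonzero because $m$ is odd. If $\mathsf o=0$, symmetry gives $\mathsf o'=0$. Otherwise let $\vartheta=\operatorname{artanh}\mathsf o$. A stopped path ending at $j>0$ is $e^{2\vartheta j}$ times as likely as its reflection, so $\mathsf o'=\E\tanh(\vartheta|C|)<1$. By the same reflection and Wald's identity, the walk with no time limit reaches $\pm B$ in mean time $B\tanh(B\vartheta)/\tanh\vartheta\leq B^2$. Markov's inequality gives $\mathbb P(|C|=B)\geq1/2$. Therefore $\mathsf o'\geq\frac12\tanh(B\mathsf o)\geq\frac13\min\{B\mathsf o,1\}$.
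\end{proof}

\begin{lemma}\label{lem:prog}
Let $L=\log(1/\eps)$ and $A=\eps^{-1/5}/L^3$. For all sufficiently small $\eps$, there is a program with $\Omega\geq2$ and
\[
\eps\,\Omega RT\leq10^{-5},\qquad\mathsf o(0)=0,\qquad\mathsf o(\beta)\geq\min\{A\beta,1/3\}\quad(0\leq\beta<1).
\]
\end{lemma}

\begin{proof}
Start from the program of length two that tosses one coin and then sends heads to $-1$ and tails to $+1$, with all weights equal to one. It has $\Omega_0=2$, $R_0=1$, $T_0=2$ and $\mathsf o_0(\beta)=\beta$.

Put $b=\eps^{-1/5}/L$ and $b_l=b^{2^{-l}}$, and choose $d\geq1$ with $3\leq b_d<9$. Then $2^d\leq\log b\leq L$. Apply Lemma~\ref{lem:wrap} successively with $B_l=\lceil b_l\rceil$ for $l=1,\dots,d$, and write $K_l=B_1\cdots B_l$. By induction,
\[
n_l\leq2\cdot3^lK_l^3,\qquad\Omega_l\leq l+2,\qquad R_l\leq3^lK_l^2,\qquad\mathsf o_l(\beta)\geq\min\{3^{-l}K_l\beta,1/3\},
\]
and $\mathsf o_l(0)=0$. The ratio $\tau_l=T_l/(3^lK_l^3)$ satisfies $\tau_0=2$ and $\tau_l\leq\tau_{l-1}/B_l+6B_l$. Since $B_{l-1}\leq B_l^2$ for $l\geq2$, we obtain $\tau_l\leq7lB_l$ for $l\geq1$. In particular, $\tau_d\leq63d$.

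We have $\prod_{l=1}^db_l=b/b_d$ and $\prod_{l=1}^d(1+1/b_l)\leq(1-1/b_d)^{-1}$, so $b/9\leq K_d\leq b$. Using $9^d\leq L^4$ and $3^d\leq L^{1.6}$, we find
\[
\eps\,\Omega_dR_dT_d\leq63\,d(d+2)\,9^d\eps b^5\leq\frac{63\,d(d+2)}L,\qquad 3^{-d}K_d\geq\frac{\eps^{-1/5}}{9L^{2.6}}.
\]
As $d\leq\log_2L$, the first bound tends to zero with $\eps$. The second is eventually at least $A$.
\end{proof}

\subsection{Realization by backward kernels}

Take $\eps\leq1/32$ small enough that Lemma~\ref{lem:prog} applies and $A\geq2$, and let $N\geq32/\eps$. Let $n,\Omega,R,T$ be the parameters of the program of that lemma. Append $n$ layers, each with two nodes of weight one, which carry the output forward by passive steps. Let $\X=\Lay_0\cup\dots\cup\Lay_{2n}$. Define $f$ to be the carried output on the appended layers, and zero elsewhere. Put $\sigma=1/(100\,\Omega R)$, so that
\begin{equation}\label{eq:small}
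n\eps/\sigma\leq T\eps/\sigma\leq10^{-3}.
\end{equation}

\paragraph{Proposals and potential.} For now $q^{(k)}$ is supported on $\Lay_k$. If $k=0$ or $\Lay_{k-1}$ has no active node, let $q^{(k)}$ be proportional to $\omega$. If $\Lay_{k-1}$ has an active node $x$, give mass $2\eps$ to $x^{\rm h}$, mass $\sigma\omega(x')$ to each $x'\in\Lay_k\setminus\{x^{\rm h},x^{\rm t}\}$, and the remaining mass to $x^{\rm t}$. In both cases, the successor $x^+\in\Lay_k$ of a passive node has mass at least $\sigma\omega(x^+)$.

The potential depends on a number $p\in[1/4,1/2]$, to be chosen below. Set
\[
\psi(x^+,x)=1\quad\text{for passive }x,\qquad\psi(x^{\rm h},x)=u:=\frac{p(1-2\eps)}{2(1-p)}\quad\text{for active }x,
\]
and $\psi=\eps$ on all other pairs. Note that $\eps+1/8\leq u\leq1/2$. Consider the exact and resampled kernels from $x\in\Lay_{k-1}$ with proposal $q^{(k)}$.

\paragraph{Passive nodes.} Here $Z(x)\geq\sigma\omega(x^+)$. The exact kernel misses $x^+$ with probability at most
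\begin{equation}\label{eq:passive}
r(x)=\frac{\eps}{Z(x)}\leq\frac{\eps}{\sigma\omega(x^+)}\leq\frac{\eps\sqrt n}\sigma.
\end{equation}
Resampling multiplies the probability of every node other than $x^+$ by $\zeta(\eps)$. By Lemma~\ref{lem:one}, the two kernels differ in total variation by at most
\begin{equation}\label{eq:passivetv}
\kappa\,r(x)^2\leq\kappa\,n\eps^2/\sigma^2.
\end{equation}
Neither kernel depends on $p$.

\paragraph{Active nodes.} Here $Z=\eps(2u+1-2\eps)\in[\eps,2\eps]$, and the exact kernel selects $x^{\rm h}$ with probability $2\eps u/Z=p$. Otherwise it draws from $q^{(k)}$ conditioned to avoid $x^{\rm h}$. This draw misses $x^{\rm t}$ with probability at most
\begin{equation}\label{eq:active}
\frac{\sigma\Omega}{1-2\eps}\leq\frac1{50R}.
\end{equation}
By \eqref{eq:zeta}, the resampled kernel has exactly the same form, with $p$ replaced by $\bar p=p\zeta(u)$. The value $\bar p$ is the same at all active nodes, because the law of $S$ is. We claim that
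\begin{equation}\label{eq:shift}
\frac1{400\,\eps N}\leq p-\bar p\leq\frac18.
\end{equation}
Lemma~\ref{lem:one} gives $p-\bar p\leq\kappa/2\leq1/8$. For the lower bound, $p\zeta(u)+(1-p)\zeta(\eps)=1$ implies $p-\bar p=p(1-p)(\zeta(\eps)-\zeta(u))$. By Jensen's inequality and $NZ\geq1$,
\[
\zeta(\eps)-\zeta(u)=\E\Big[\frac{NZ(u-\eps)}{(\eps+S)(u+S)}\Big]\geq\frac{NZ(u-\eps)}{(1+NZ)^2}\geq\frac{u-\eps}{4NZ}\geq\frac1{64\,\eps N}.
\]
Since $p(1-p)\geq3/16$, this proves \eqref{eq:shift}.

\paragraph{Bias over one run.} Run the exact kernels from the start node through all the layers, and let $U(p)$ be the expected average of $f$ over the $n$ appended layers. Define $\bar U(p)$ in the same way for the resampled kernels.

\begin{lemma}\label{lem:run}
There is $p\in[1/4,1/2]$ such that $\bar U(p)-U(p)\geq\frac1{816}\min\{1,A/(\eps N)\}$.
\end{lemma}

\begin{proof}
Couple the exact chain with a run of the program that has probability of heads $p$, until they first disagree. Sum \eqref{eq:passive} and \eqref{eq:active} along the path of the program. The appended layers add $n\leq T$ to the sum of $1/\omega$, so by \eqref{eq:small} the probability of a disagreement is at most $2T\eps/\sigma+1/50\leq1/24$. Hence
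\begin{equation}\label{eq:ideal}
|U(p)-\mathsf o(1-2p)|\leq1/12\qquad(1/4\leq p\leq1/2).
\end{equation}
Suppose that $p$ and $\bar p$ both lie in $[1/4,1/2]$. The resampled chain with parameter $p$ and the exact chain with parameter $\bar p$ have identical kernels at active nodes. Summing \eqref{eq:passivetv} over $2n$ steps gives
\begin{equation}\label{eq:compare}
|\bar U(p)-U(\bar p)|\leq4\kappa(n\eps/\sigma)^2\leq\frac1{1000\,\eps N}.
\end{equation}

Now set $p_0=1/2$ and $p_{j+1}=\bar p_j$, and stop at the first index $J$ with $p_J\leq1/2-1/(6A)$. By \eqref{eq:shift} and $A\geq2$, all these numbers lie in $[1/4,1/2]$, and
\[
J\leq1+67\,\eps N/A\leq68\max\{1,\eps N/A\}\leq68\,\eps N.
\]
Lemma~\ref{lem:prog} and \eqref{eq:ideal} give $U(p_J)-U(p_0)\geq1/3-1/6=1/6$. Thus $U(p_{j+1})-U(p_j)\geq1/(6J)$ for some $j<J$. The error in \eqref{eq:compare} is at most $1/(12J)$. Therefore $\bar U(p_j)-U(p_j)\geq1/(12J)$, which proves the lemma.
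\end{proof}

\subsection{The observations and the model}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $p$ as in Lemma~\ref{lem:run}. Let $(Y_t)$ be the Markov chain on $\{0,\dots,2n\}$ that moves from $k\geq1$ to $k-1$, and from $0$ to $0$ or $2n$ with equal probabilities. It is irreducible and aperiodic. Almost surely, it completes countdowns $2n,\dots,0$ at asymptotic rate $1/(2n+2)$.

With $q_t=q^{(Y_t)}$, both backward chains are at the start node whenever $Y_s=0$. Read backward in time, a countdown takes them through $\Lay_0,\dots,\Lay_{2n}$. Each complete countdown therefore contributes $n(\bar U(p)-U(p))$ to $D_t$. The two incomplete ones contribute $O(n)$ in total, and the remaining times contribute nothing. Since $n/(2n+2)\geq1/3$,
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\frac{D_t}t\geq\frac1{2448}\min\Big\{1,\frac A{\eps N}\Big\}>\delta(\eps,N).
\end{equation}

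To obtain full support, mix each $q^{(k)}$ with the uniform law on $\X$, giving the latter weight $\iota>0$. Both kernels have densities at most $1/\eps$ with respect to the proposal. So whenever $Y_s=0$, each chain is at the start node with probability at least $1-\iota/\eps$. Every time $s\leq t-2n$ is followed within $2n$ steps by such a time, and the finitely many transition matrices are continuous in $\iota$. Hence the marginals at these times converge as $\iota\to0$, uniformly in $s$, $t$ and the observations. The strict inequality in \eqref{eq:limit} gives the first assertion for small $\iota$.

For the SSM, take uniform initial and emission densities and
\[
m^\theta(x',x)=e^{\theta f(x)-\Lambda(\theta)},\qquad\Lambda(\theta)=\log\sum_{x\in\X}e^{\theta f(x)}.
\]
Then $\nabla_\theta\ell_s(x',x)=f(x)-\Lambda'(\theta)$. The weights sum to one, so constants are estimated exactly, and (i) follows.

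The ELBO is strictly concave in $\theta$ and is maximized where $\Lambda'(\theta)=H_t/t$. The mean estimated gradient vanishes where $\Lambda'(\theta)=\E\widehat H_t/t$. Both values lie in $(-1,1)$, the range of $\Lambda'$. Since $0<\Lambda''\leq1$, we obtain (ii).

Finally, each layer has at most $\Omega\sqrt n$ nodes and $\Omega n\leq10^{-5}/\eps$, so $2n+1\leq|\X|\leq\eps^{-2}$. For $\theta=\pm1$ we have $|\log m^\theta|\leq\log|\X|+2$ and $|\log g^\theta|\leq\log|\X|$, and each backward kernel has entropy at most $\log|\X|$. This gives Assumption~\ref{ass:mom} with $c=7\log(1/\eps)$. The terms $\ell_s$ at $\theta=1$ and $\theta=-1$ differ by $2f$ plus a constant. The two ELBO biases thus differ by $2D_t$, which proves (iii).
\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

(i) If $Z=\eps$, then $Q_s(x,\cdot)=q_{s-1}$ and the rule selects the last sample point, which has this law. Suppose that $Z>\eps$. By concavity of $z\mapsto1-(\eps/z)^{1/(N-1)}$ and $N\eps\geq1$,
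\[
\bar\alpha\leq\frac{Z-\eps}{(N-1)\eps}\leq\frac{Z-\eps}{1-\eps}.
\]
Thus $\alpha_j\in[0,1]$, and $\alpha_N=1$ makes \eqref{eq:exactw} a probability vector. Given $x$, the variables $\alpha_1,\dots,\alpha_{N-1}$ are independent with mean $\bar\alpha$. With respect to $q_{s-1}$, the selected point therefore has density
\[
\bar\alpha\,\frac{\psi_s(\cdot,x)-\eps}{Z-\eps}\sum_{j=1}^{N-1}(1-\bar\alpha)^{j-1}+(1-\bar\alpha)^{N-1}
=\frac{\psi_s(\cdot,x)-\eps}{Z-\eps}\Big(1-\frac\eps Z\Big)+\frac\eps Z=\frac{\psi_s(\cdot,x)}Z.
\]
The representation \eqref{eq:rep} and the Markov property of $\bar X$ hold for these weights as well. We have shown that $\bar Q_s=Q_s$, so $D_t=0$.

(ii) Let $\X=\{0,1\}$ and $q_s(\{1\})=z$ for all $s$. Take $\psi_s(1,x)=1$, $\psi_s(0,x)=\eps$ and $f_s(x',x)=x'$. Then $H_t=tz/(z+\eps(1-z))$. For any nonnegative weights summing to one, induction in \eqref{eq:rec} gives $\widehat H_t\leq\sum_{s=1}^t\max_j\xi_{s-1}^j$, so $\E\widehat H_t\leq tNz$. Consequently
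\[
-\frac{D_t}t\geq z\Big(\frac1{z+\eps(1-z)}-N\Big),
\]
which is positive for small $z>0$ when $N<1/\eps$. \qed

\end{document}
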